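\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.15in]{geometry}

\newcommand{\re}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\soc}{soc}
\DeclareMathOperator{\sdp}{sdp}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{exm}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Local Algebraic Degree and the Size of Conic Formulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a second order cone program with $N$ cones whose data depend on parameters. The algebraic degree of its optimal value grows with the number of variables. We prove that the local degree, which counts the branches exchanged with the optimal one near a degenerate instance, is at most $2\cdot 3^{N-1}$ in every dimension, and that this is sharp. The method gives exact lower bounds for arbitrary extended formulations. For $p=r/s>1$ in lowest terms, the inequality $|x_1|^p+\cdots+|x_n|^p\le t$ needs exactly $n\lceil\log_2 r\rceil$ second order cones if $r$ is odd, and exactly $n-1$ fewer if $r$ is even. Here cones of any dimension and any number of linear constraints are allowed. For a power cone, the minimum is the size of a smallest mediated set. We also show that, for fixed $p\neq2$, the order of every semidefinite formulation of the $\ell_p$ ball, and the parameter of every self-concordant barrier for it, is at least linear in $n$.
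\end{abstract}

\keywords{algebraic degree, extended formulation, mediated set, $p$-th order cone, power cone, second order cone programming, self-concordant barrier}

\maketitle

\section{Introduction}

Consider the second order cone program (SOCP)
\begin{equation}\label{SOCP}
\left\{\begin{array}{rl}
\min\limits_{x\in\re^n} & c^Tx\\
\text{s.t.} & Ax+b\in \K=\re_+^k\times \mathcal Q_1\times\cdots\times \mathcal Q_N
\end{array}\right.
\end{equation}
where each $\mathcal Q_l$ is a cone $\{(t,y):\|y\|_2\le t\}$ of some dimension. The optimal value is an algebraic function of $(A,b,c)$. Following the work \cite{NRS} on semidefinite programming, Nie and Ranestad \cite{NR} computed the degrees of such functions. For generic data with $N$ active cones of large dimension and no linear constraints, the degree is $2^N\binom{n-1}{N-1}$. For one $p$-th order cone with $p$ an even integer, it is $p(p-1)^{n-1}$. These numbers were proposed as a measure of complexity. A basic question is what they rule out: can a problem of high degree be rewritten, with extra variables, as a small conic program?

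A \emph{formulation} of a convex set $C$ over a cone $\K$ is a description
\begin{equation}\label{lift}
C=\{\pi(u):\ X(u)\in\K\}
\end{equation}
where $\pi$ and $X$ are real affine maps in any number of variables $u$. Let $\soc(C)$ be the least $N$ for which $C$ has a formulation over a cone as in \eqref{SOCP}. Let $\sdp(C)$ be the least order of a positive semidefinite cone over which $C$ has a formulation. We first review the known cases.

The simplest is the Euclidean ball in $\re^n$. It needs one second order cone, and its smallest semidefinite formulation has order about $2\sqrt n$; see Li and Shu \cite{LS}.

Next comes the power cone
\[
G_\omega=\{(x,y)\in\re^{n}_+\times\re_+:\ y\le x_1^{\omega_1}\cdots x_n^{\omega_n}\}
\]
with $n\ge2$ and positive rational weights of sum one. The classical formulations \cite{AG,BN} consist of inequalities $y^2\le y'y''$ between variables. Wang \cite{Wang} and Blanco and Mart\'inez-Ant\'on \cite{BMA} minimized the number of inequalities within this class, using the mediated sets of Reznick \cite{Rez}. A general formulation \eqref{lift} is much less restricted.

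The main example comes from $p$-th order cone programming. For $p=r/s>1$ in lowest terms, put
\[
E_p^n=\Big\{(x,t):\sum_{i=1}^n|x_i|^p\le t\Big\},\quad
P_p^n=\{(x,t):\|x\|_p\le t\},\quad
B_p^n=\{x:\|x\|_p\le1\}.
\]
These sets have formulations with $n\lceil\log_2r\rceil$ second order cones \cite{MVYK}; see \cite{BMM} for their use in complexity estimates. The known obstructions do not tell whether this can be improved. Those based on faces \cite{Faw,Sau} give little for a strictly convex body. Fawzi and Safey El Din \cite{FS} showed that $\sdp(C)$ is at least the square root of the logarithm of the algebraic degree, which is of order $\sqrt{n\log p}$ for even $p\ge4$. For $\soc(C)$ the algebraic degree is of no use, because it is unbounded already for $N=2$.

In this paper we replace the algebraic degree by a local one. Let the data of \eqref{SOCP} depend on small parameters. The \emph{local degree} is the number of branches into which the optimal value is carried when the parameters circle around zero. We show that its maximum is
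\[
2\cdot3^{N-1},
\]
whatever the number of variables, the number of linear constraints and the dimensions of the cones (Theorem~\ref{local}). The identity behind this bound determines minimal formulations. We prove that
\begin{equation}\label{Np}
\soc(E_p^n)=N_p(n):=
\begin{cases}
n\lceil\log_2r\rceil& r\text{ odd},\\
n\lceil\log_2r\rceil-n+1& r\text{ even},
\end{cases}
\end{equation}
and that $N_p(n-1)\le\soc(P_p^n)\le N_p(n)$ (Theorem~\ref{pcone}). For $G_\omega$, no formulation has fewer cones than the best classical one (Theorem~\ref{power}). For $p\ne2$ we also show that $\sdp(B_p^n)$ has order $n$ when $p$ is fixed, and order $\log r$ when $n\ge2$ is fixed (Corollary~\ref{sdp}). The bound in $n$ has a separate proof, which applies to all self-concordant barriers. Bubeck, Cohen, Lee and Li \cite{BCLL} obtained it, up to logarithmic factors, for symmetric barriers.

Several ingredients come from earlier work. The passage from a formulation to a factorization is due to Gouveia, Parrilo and Thomas \cite{GPT}. Scheiderer \cite{Sch} studied the existence of second order cone formulations by evaluating tangent functionals in a tensor square of a real closed field, and Proposition~\ref{initial} computes the leading term of a similar evaluation. Determinant bounds like Proposition~\ref{walk} are familiar for Markov chains \cite{Sko} and for mediated sets \cite{Wang}. Puiseux denominators along the central path of a semidefinite program were bounded, in terms of the dimensions, in \cite{BM}.

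Section~2 proves the general bound for the local degree. Section~3 treats power cones, $p$-th order cones and their semidefinite formulations.

\section{A general bound for the local degree}

In this section the data depend on parameters $\eps_1,\dots,\eps_q$. Let $\Gamma=\Q^q$, with standard basis $e_1,\dots,e_q$. Order $\Gamma$ by calling a vector positive when its last nonzero entry is positive. Let $R$ be the field of series
\[
y=\sum_{g\in\Gamma}y_g\,\eps^g,\qquad y_g\in\re,
\]
whose support is well ordered and has bounded denominators. The least exponent of $y$ is $\ord y$, and the sign of $y$ is the sign of the corresponding coefficient. Thus $1\gg\eps_1\gg\cdots\gg\eps_q>0$.

The series supported in $\Z^q$ form the field $K=\re((\eps_1))\cdots((\eps_q))$, which contains all rational functions of the parameters. The field $R$ is its real closure. By the Tarski--Seidenberg principle \cite{BCR}, first order statements true over $\re$, such as conic duality in a fixed format, are true over $R$.

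The \emph{local degree} of $y\in R$ is the index of $\Z^q$ in the group generated by $\Z^q$ and $\supp y$. For a character $\chi$ of $\Gamma$, i.e., a homomorphism to the unit circle, put
\[
y^\chi=\sum_g\chi(g)\,y_g\,\eps^g .
\]
The map $y\mapsto y^\chi$ is an $\re$-algebra homomorphism from $R$ to $R(\sqrt{-1})$. For a subgroup $\Lambda\subseteq\Gamma$, let $\Lambda^\perp$ be the set of characters that are trivial on $\Lambda$. The local degree of $y$ is the number of conjugates $y^\chi$ with $\chi\in(\Z^q)^\perp$, and it equals $[K(y):K]$.

We write $[g]$ for the class of $g$ in the group ring $\re[\Gamma/\Lambda]$. By the independence of characters, a finite sum $\sum c_g[g]$ is zero if and only if $\sum c_g\chi(g)=0$ for all $\chi\in\Lambda^\perp$.

Now let $\K$ be as in \eqref{SOCP}, and let $X,Y$ be points of $\K$ over $R$ with $X^TY=0$. Call the cone $\mathcal Q_l$ \emph{active} if both components $X_l$ and $Y_l$ are nonzero. In that case
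\[
X_l=\alpha_l(1,\theta_l),\qquad Y_l=\beta_l(1,-\theta_l),\qquad \alpha_l,\beta_l>0,\quad\theta_l^T\theta_l=1,
\]
and we set
\begin{equation}\label{abm}
a_l=\ord\alpha_l,\qquad b_l=\ord\beta_l,\qquad m_l=(a_l-b_l)/2 .
\end{equation}
We study the function $T(\chi)=(X^\chi)^TY$.

\begin{prop}\label{initial}
Let $\Lambda\subseteq\Gamma$ be a subgroup such that $T$ is not identically zero on $\Lambda^\perp$. Then there are $w\in\Gamma$, a nonempty set $I$ of active cones, real numbers $c_l>0$ and vectors $g_l\in\Gamma\setminus\Lambda$ for $l\in I$, with the following properties.
\begin{itemize}
\item[(i)] The point $\xi_l=m_l+w/2$ satisfies $\xi_l-g_l=a_l$ and $\xi_l+g_l=w-b_l$.
\item[(ii)] For $\chi\in\Lambda^\perp$, the series $T(\chi)$ has no exponent below $w$, and its coefficient of $\eps^w$ is the value of $\chi$ on
\begin{equation}\label{D}
D=\sum_{l\in I}c_l\big([\xi_l-g_l]-2[\xi_l]+[\xi_l+g_l]\big)\in\re[\Gamma/\Lambda].
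\end{equation}
\item[(iii)] If $\Lambda$ is a $\Q$-subspace, then $D\neq0$.
\end{itemize}
\end{prop}

\begin{proof}
For a linear constraint or an inactive cone, the component of $X$ or of $Y$ is zero, so it does not contribute to $T$. Since $(\theta_l^\chi)^T\theta_l^\chi=\theta_l^T\theta_l=1$, we get
\[
T(\chi)=\frac12\sum_{l\text{ active}}\alpha_l^\chi\,\beta_l\,(\theta_l^\chi-\theta_l)^T(\theta_l^\chi-\theta_l).
\]
If $\supp\theta_l\subseteq\Lambda$, the $l$-th term vanishes on $\Lambda^\perp$. Otherwise let $g_l$ be the least exponent of $\theta_l$ outside $\Lambda$. Then the $l$-th term has no exponent below $a_l+b_l+2g_l$, and its coefficient there is
\[
c_l\,\chi(a_l)\,(\chi(g_l)-1)^2.
\]
Here $2c_l$ is the product of the leading coefficients of $\alpha_l$ and $\beta_l$ and the squared length of a nonzero real vector, so $c_l>0$. Let $w$ be the least of the exponents $a_l+b_l+2g_l$, and let $I$ be the set of cones attaining it. This gives (i) and (ii).

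For (iii), choose a positive definite quadratic form $Q$ on $\Gamma/\Lambda$. The linear map $[g]\mapsto Q(g)$ sends $D$ to $2\sum c_lQ(g_l)>0$.
\end{proof}

We call $\xi_l$ the \emph{center} of the cone $l\in I$, and $\xi_l\pm g_l$ its \emph{ends}. They are read modulo $\Lambda$. A center differs from its ends, and twice the center is their sum. The next proposition bounds the torsion that such relations can produce.

\begin{prop}\label{walk}
Let $S$ be a nonempty finite set of vertices in a directed multigraph. Assume that two arcs leave each vertex of $S$, and that from each vertex of $S$ some path leads out of $S$. Label the vertices by elements of an abelian group. Assume that the labels outside $S$ are zero, and that twice the label of a vertex in $S$ is the sum of the labels at the heads of its arcs. Then the labels generate a group of order at most
\[
2^{|S|}(1-\rho),
\]
where $\rho$ is the probability that the random walk from any given vertex of $S$ returns to that vertex before leaving $S$.
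\end{prop}

\begin{proof}
Let $P$ be the transition matrix of the walk restricted to $S$. Its spectral radius is less than one. The diagonal entry of $(I-P)^{-1}$ at the given vertex is the expected number of visits, namely $1/(1-\rho)$. By Cramer's rule,
\[
\det(I-P)=(1-\rho)\det(I-P'),
\]
where $P'$ omits that vertex. By induction, $0<\det(I-P)\le1-\rho$. The rows of the integer matrix $2I-2P$ are relations among the labels. So the order of the group is at most $\det(2I-2P)$.
\end{proof}

\begin{theorem}\label{local}
Suppose that \eqref{SOCP} has $N\ge1$ second order cones and data in $K$, and that it is feasible and bounded below over $R$. Then its optimal value $v$ has local degree at most
\[
2\cdot3^{N-1}.
\]
For every $N$, this bound is attained with $q=N$ parameters.
\end{theorem}

\begin{proof}
We first assume that the optimality conditions
\[
X=Ax+b\in\K,\qquad Y\in\K,\qquad A^TY=c,\qquad X^TY=0
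\]
have a solution over $R$. A character $\chi\in(\Z^q)^\perp$ fixes the data, so
\begin{equation}\label{Tv}
T(\chi)=(X^\chi-X)^TY=c^T(x^\chi-x)=v^\chi-v .
\end{equation}
If no cone is active, then $T=0$ and $v\in K$. So assume that some cone is active.

Let $\Lambda\supseteq\Z^q$ be a subgroup of $\Gamma$. The \emph{type} of an active cone is the triple $(a_l,b_l,m_l)$ modulo $\Lambda$. A type is \emph{anchored} if $a_l,b_l\in\Lambda$, and \emph{free} otherwise. Give weight $3$ to a free type and weight $3/2$ to an anchored type. Let $\Phi(\Lambda)$ be the product of the weights of the distinct types that occur. Then
\[
3/2\le\Phi(\Lambda)\le3^N.
\]
When $\Lambda$ grows, types can only merge or become anchored, so $\Phi$ does not increase.

We claim that if $\supp v\not\subseteq\Lambda$, then there is a group $\Lambda'\supsetneq\Lambda$ with
\begin{equation}\label{step}
[\Lambda':\Lambda]\le\Phi(\Lambda)/\Phi(\Lambda').
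\end{equation}
Start from $\Z^q$ and apply the claim repeatedly. The index over $\Z^q$ never exceeds $3^N/(3/2)$. Hence the process stops at a group containing $\supp v$, and the bound follows.

To prove the claim, note that $T$ is not identically zero on $\Lambda^\perp$, by \eqref{Tv}. Proposition~\ref{initial} then gives
\begin{equation}\label{flow}
D=v_w\big([w]-[0]\big)\qquad\text{in }\re[\Gamma/\Lambda].
\end{equation}
For each center choose one cone of $I$ with that center, and draw arcs from the center to the two ends of this cone. The resulting graph has no loops. Call a center free or anchored according to the type of its chosen cone. We record three facts.
\begin{itemize}
\item[(a)] Distinct centers have distinct types, because $\xi_l=m_l+w/2$.
\item[(b)] The arcs of an anchored center go to $0$ and $w$. So neither $0$ nor $w$ is an anchored center.
\item[(c)] An end that is not a center has a positive coefficient in $D$. By \eqref{flow} there is at most one such end. If it exists, it is one of the two distinct points $0,w$, and the other is a center.
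\end{itemize}

We shall choose a vertex $o$ and a nonempty set $S\not\ni o$ of centers, such that all arcs from $S$ end in $S\cup\{o\}$ and $o$ can be reached from every vertex of $S$. Let $\Lambda'/\Lambda$ be generated by the labels $\xi-o$ with $\xi\in S$. This group is nontrivial, and Proposition~\ref{walk} bounds its order. Modulo $\Lambda'$ all points of $S\cup\{o\}$ coincide. By Proposition~\ref{initial}(i), all chosen cones whose center and ends lie in $S\cup\{o\}$ then have the same type. This type is anchored if $0,w\in S\cup\{o\}$.

Call a strongly connected component \emph{closed} if it consists of centers and no arc leaves it. It has at least two vertices. There are three cases.

\smallskip
\emph{Case 1: some closed component $C$ has only free centers.} Take any $o\in C$ and $S=C\setminus\{o\}$. The index is at most $2^{|C|-1}$. Since $|C|$ free types merge, $\Phi$ drops by a factor of at least $3^{|C|-1}$.

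\smallskip
\emph{Case 2: some closed component $C$ has an anchored center, and $w\in\Lambda$.} Take $o=0$, which lies in $C$ by (b), and $S=C\setminus\{o\}$. Let $C$ have $j$ free and $h$ anchored centers. By (b), every vertex of $S$ is the head of an arc from a free center of $C$. Hence $j+h-1\le2j$, and the index is at most
\[
2^{j+h-1}\le 2^j(4/3)^j(3/2)^{h-1}\le3^j(3/2)^{h-1}.
\]
The $j+h$ types merge into one anchored type, so \eqref{step} holds.

\smallskip
\emph{Case 3: neither of the above.} If a closed component exists, it has an anchored center, and so contains the distinct points $0$ and $w$. Put $o=w$ and $o'=0$. If none exists, then every vertex leads to the end described in (c). Call this end $o$, and let $o'$ be the other one of $0,w$.

In both situations let $S$ consist of the vertices reachable from $o'$ by paths avoiding $o$. Let $S$ have $j$ free and $h$ anchored centers. We have $j\ge1$, since $o'$ is free. The $j+h$ types merge into one anchored type, so $\Phi$ drops by a factor of at least
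\[
3^j(3/2)^{h-1}=2^{j+h}\,(9/8)^{j-1}\,(3/4)^{h-j+1}.
\]
By Proposition~\ref{walk}, it is enough to show that the return probability $\rho$ at $o'$ satisfies
\begin{equation}\label{rho}
1-\rho\le(3/4)^{h-j+1}.
\end{equation}
This is trivial for $h<j$. In general, take a spanning tree of $S$ directed away from $o'$. By (b), its $j+h-1$ arcs are among the $2j$ arcs from free centers. Thus $h\le j+1$.

If $h=j+1$, all these $2j$ arcs are in the tree. The walk then follows the tree to an anchored center, and returns to $o'$ from there with probability $1/2$. So $\rho=1/2$. If $h=j$, exactly one of the $2j$ arcs is not in the tree. With probability at least $1/2$ the walk reaches an anchored center without using it. So $\rho\ge1/4$. This proves \eqref{rho}, and with it the claim.

\smallskip
When the optimality conditions have no solution, we perturb the problem. Let $e$ be a real interior point of $\K$. For $\eta,\eta'>0$, replace $c$ by $c+\eta A^Te$ and $b$ by $b+\eta'e$, and call the new optimal value $v(\eta,\eta')$. The new problem is strictly feasible. So is its dual: since \eqref{SOCP} is bounded below, $c$ lies in the closure of $A^T\K$, while $A^Te$ lies in the relative interior. Hence the new optimality conditions have a solution.

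Dual strict feasibility makes the value lower semicontinuous in $b$, so $v(\eta,\eta')$ increases to $v(\eta,0)$ as $\eta'\to0$. Also $v(\eta,0)\to v$ as $\eta\to0$, since $e^TAx\ge-e^Tb$ on the feasible set. Take for $\eta,\eta'$ two new parameters $\eps_{q+1},\eps_{q+2}$. Then $|v(\eps_{q+1},\eps_{q+2})-v|$ is smaller than every positive element of $R$. So $\supp v$ is contained in the support of $v(\eps_{q+1},\eps_{q+2})$, to which the bound applies.

Sharpness is shown in the next example.
\end{proof}

\begin{exm}
An inequality $\|y\|_2^2\le tt'$ with $t,t'\ge0$ is one second order cone constraint. So the problem
\[
\left\{\begin{array}{rl}
\max & x_1+\eps_2x_2+\cdots+\eps_Nx_N\\
\text{s.t.} & x_1^2+u_2^2+\cdots+u_N^2\le\eps_1,\qquad x_i^2\le u_i,\quad i=2,\dots,N
\end{array}\right.
\]
has $N$ cones. At the optimum $u_i=x_i^2$ and $2x_i^3=\eps_ix_1$. Put
\[
x_1=\eps_1^{1/2}y,\qquad z=(2\eps_1)^{-1/3}\sum_{i\ge2}\eps_i^{4/3}.
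\]
Then $y^2+\frac12zy^{4/3}=1$, and the optimal value is
\[
v=\eps_1^{1/2}(y+zy^{1/3})=\eps_1^{1/2}\big(1+\tfrac34z+O(z^2)\big).
\]
Distinct powers of $z$ have disjoint supports. So $\supp v$ contains $\frac12e_1$ and $\frac16e_1+\frac43e_i$ for $i=2,\dots,N$. Modulo $\Z^N$ these generate a group of order $2\cdot3^{N-1}$.
\end{exm}

\begin{remark}
For $N=2$ the generic algebraic degree is $4(n-1)$, while the local degree is at most $6$. The proof singles out the optimal branch through the signs $c_l>0$, which need not hold at other critical points.
\end{remark}

\section{Some special cones}

In this section we apply Proposition~\ref{initial} to formulations \eqref{lift} of a fixed real set $C$. Replace $\K$ by its smallest face containing all feasible $X(u)$, and restrict $u$ so that $X(u)$ lies in the span of this face. The formulation becomes strictly feasible, and the number of second order cones, or the matrix order, does not increase.

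Let $z=\pi(u)$ be a point of $C$ over $R$, with $X=X(u)\in\K$. Let $f$ be an affine function with coefficients in $R$ that is nonnegative on $C$ over $R$ and vanishes at $z$. By conic duality there is $Y\in\K$ over $R$ with $f\circ\pi=\langle X(\cdot),Y\rangle$ identically. Since $\pi$ and $X(\cdot)$ are real, evaluation at $u^\chi$ gives
\begin{equation}\label{fact}
f(z^\chi)=\langle X^\chi,Y\rangle=T(\chi)\qquad\text{for all characters }\chi .
\end{equation}
Thus $T$ depends only on $z$ and $f$, and not on the formulation.

Let $V$ be the vertex set of a simplex in a rational vector space. A finite set $M$ disjoint from $V$ is \emph{$V$-mediated} if each point of $M$ is the midpoint of two distinct points of $M\cup V$. No point of $M$ is then extreme in $\conv(M\cup V)$, so $M\subset\conv V$.

\begin{prop}\label{med}
Let $\Lambda\subseteq\Gamma$ be a $\Q$-subspace. Let $V\subset\Gamma/\Lambda$ be the vertex set of a simplex of positive dimension, and let $\omega$ be a point in its relative interior. Suppose that, for all $\chi\in\Lambda^\perp$,
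\begin{equation}\label{lead}
T(\chi)=\eps^w\Big(\sum_{e\in V}\lambda_e\chi(e)-\lambda\chi(\omega)\Big)+\text{terms with larger exponents},
\end{equation}
where $\lambda$ and the $\lambda_e$ are positive real numbers.
\begin{itemize}
\item[(i)] For a second order cone formulation, some $V$-mediated set containing $\omega$ consists of points $m_l+w/2$ modulo $\Lambda$, with $m_l$ as in \eqref{abm}.
\item[(ii)] For a semidefinite formulation of order $k$ and $\Lambda=0$, some $V$-mediated set containing $\omega$ has at most $k-|V|+1$ points.
\end{itemize}
\end{prop}

\begin{proof}
(i) By Proposition~\ref{initial}(iii), the exponent $w$ of that proposition is the one in \eqref{lead}, and
\[
D=\sum_{e\in V}\lambda_e[e]-\lambda[\omega].
\]
Comparing signs, we see that $\omega$ is a center, and that every end is a center or lies in $V$. So no center is extreme in the convex hull of $V$ and the centers. This hull is therefore $\conv V$, and no center lies in $V$. The centers form the required set.

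(ii) Write $X=UU^T$ and $Y=WW^T$ over $R$. Expand $U=\sum U_a\eps^a$ and $W=\sum W_b\eps^b$ with real $k\times k$ coefficients. Then $T(\chi)$ is the sum of the squares of the entries of
\[
(U^\chi)^TW=\sum_{a,b}\chi(a)\,U_a^TW_b\,\eps^{a+b}.
\]
Let $d$ be the least value of $a+b$ with $U_a^TW_b\ne0$. Let $a_1<\cdots<a_h$ be the exponents for which $Z_i=U_{a_i}^TW_{d-a_i}$ is nonzero. The block matrix $(U_{a_i}^TW_{d-a_j})_{i,j}$ is triangular with nonzero diagonal blocks, and it has rank at most $k$. Hence $h\le k$.

The series $T(\chi)$ has no exponent below $2d$. Its coefficient there is the value of $\chi$ on $\sum_{i,j}\langle Z_i,Z_j\rangle[a_i+a_j]$. This element is nonzero, as the coefficient of $[2a_1]$ is positive. So $2d=w$ and
\[
\sum_{i,j}\langle Z_i,Z_j\rangle[a_i+a_j]=\sum_{e\in V}\lambda_e[e]-\lambda[\omega].
\]
We now argue as in \cite{Rez}. Let $L=\{2a_1,\dots,2a_h\}$. The terms with $i=j$ are positive. Hence $\omega$, and every point of $L\setminus V$, is the midpoint of two distinct points of $L$. In particular $L\subset\conv V$. Each vertex in $V$ has the form $a_i+a_j$, and so belongs to $L$. Thus $(L\setminus V)\cup\{\omega\}$ is the required set.
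\end{proof}

\subsection{Power cones}

Let $\mu(\omega)$ be the least size of an $\{e_1,\dots,e_n\}$-mediated set containing the weight vector $\omega$.

\begin{theorem}\label{power}
For every power cone with rational weights,
\[
\soc(G_\omega)=\mu(\omega),\qquad
\mu(\omega)+n-1\le\sdp(G_\omega)\le2\mu(\omega)+2 .
\]
\end{theorem}

\begin{proof}
Take $q=n$, $z=(\eps_1,\dots,\eps_n,\eps^\omega)$ and
\[
f(x,y)=\sum_i\omega_ix_i/\eps_i-y/\eps^\omega .
\]
The function $f$ is nonnegative on $G_\omega$ by the inequality of arithmetic and geometric means. By \eqref{fact}, $T(\chi)=\sum\omega_i\chi(e_i)-\chi(\omega)$. Proposition~\ref{med} with $\Lambda=0$ gives both lower bounds.

The upper bounds come from the classical formulation. Given a mediated set $M\ni\omega$, put $y_{e_i}=x_i$. For each $\xi=(\xi'+\xi'')/2$ in $M$ introduce a variable $y_\xi$, and impose
\[
\begin{bmatrix}y_{\xi'}&y_\xi\\y_\xi&y_{\xi''}\end{bmatrix}\succeq0 .
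\]
Finally impose $0\le y\le y_\omega$. Each $x_i$ occurs on a diagonal, since $\omega$ is interior to the simplex, so $x\ge0$.

A point of $G_\omega$ satisfies these constraints with $y_\xi=x^\xi$. Conversely, take a solution with $x>0$, and suppose that the maximum of $y_\xi/x^\xi$ exceeds one. If it is attained at $\xi$, then $\xi\in M$ and it is also attained at $\xi'$ and $\xi''$. This is impossible at an extreme point of the set of maximizers. Hence $y\le x^\omega$. The case $x\ge0$ follows by increasing $x$ and passing to the limit.
\end{proof}

\subsection{$p$-th order cones}

Here we use a chain of subspaces $\Lambda$. The vectors $m_l$ do not depend on $\Lambda$, and this limits how far one cone can serve several coordinates.

\begin{theorem}\label{pcone}
Let $p=r/s>1$ be in lowest terms, and let $N_p(n)$ be as in \eqref{Np}. Then $\soc(E_p^n)=N_p(n)$ for $n\ge1$. For $n\ge2$,
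\[
N_p(n-1)\le\soc(B_p^n)\le\soc(P_p^n)\le N_p(n).
\]
\end{theorem}

\begin{proof}
Put $\gamma=1/p=s/r$ and $r'=r/\gcd(r,2)$, so that
\[
N_p(n)=\lceil\log_2r\rceil+(n-1)\lceil\log_2r'\rceil .
\]
Let $M$ be a $\{0,1\}$-mediated set containing $\gamma$. Join each point of $M$ to two points of which it is the midpoint. Always moving to the larger one leads to $1$. Apply Proposition~\ref{walk} to $S=M$ with labels in $\Q/\Z$, and to $S=M\setminus\{\frac12\}$, if it is nonempty, with labels in $\Q/\frac12\Z$. The orders of $\gamma$ in these groups are $r$ and $r'$. Hence
\begin{equation}\label{size}
|M|\ge\lceil\log_2r\rceil,\qquad |M\setminus\{\tfrac12\}|\ge\lceil\log_2r'\rceil .
\end{equation}

Consider a formulation of $E_p^n$ with $N$ cones. Take $q=n$ and
\[
z=\Big(\eps_1^\gamma,\dots,\eps_n^\gamma,\sum_i\eps_i\Big),\qquad
f(x,t)=t-p\sum_i\eps_i^{1-\gamma}x_i+(p-1)\sum_i\eps_i .
\]
This $f$ defines the tangent hyperplane at $z$, and
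\begin{equation}\label{Tp}
T(\chi)=\sum_{i=1}^q\eps_i\big(\chi(e_i)-p\,\chi(\gamma e_i)+p-1\big).
\end{equation}
Let $\Lambda_j=\Q e_1+\cdots+\Q e_j$, with $\Lambda_0=0$. On $\Lambda_{j-1}^\perp$ the terms with $i<j$ vanish. So \eqref{lead} holds with $w=e_j$, $V=\{0,e_j\}$ and $\omega=\gamma e_j$. By Proposition~\ref{med}(i), there is a $\{0,1\}$-mediated set $M_j\ni\gamma$ such that, for each $\xi\in M_j$, some cone satisfies
\[
m_l\equiv(\xi-\tfrac12)\,e_j\pmod{\Lambda_{j-1}} .
\]
Thus at least $|M_1|$ cones have $m_l\in\Lambda_1$. For $j\ge2$, at least $|M_j\setminus\{\frac12\}|$ cones have $m_l\in\Lambda_j\setminus\Lambda_{j-1}$. These sets of cones are disjoint, so \eqref{size} gives $N\ge N_p(n)$.

For the ball, take $q=n-1$ and $\sigma=\eps_1+\cdots+\eps_q$. Put
\[
z=(\eps_1^\gamma,\dots,\eps_q^\gamma,(1-\sigma)^\gamma),\qquad f(x)=p-p\sum_iz_i^{p-1}x_i .
\]
Then $T(\chi)$ is the right side of \eqref{Tp} plus $\psi(\sigma^\chi,\sigma)$, where
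\[
\psi(a,b)=(1-a)-p(1-a)^\gamma(1-b)^{1-\gamma}+(p-1)(1-b).
\]
The power series $\psi$ is divisible by $(a-b)^2$. So on $\Lambda_{j-1}^\perp$ the extra term has no exponent below $2e_j$, and the same argument gives $\soc(B_p^n)\ge N_p(n-1)$. The ball is an affine section of $P_p^n$, whence $\soc(B_p^n)\le\soc(P_p^n)$.

For the upper bounds we recall the construction of \cite{MVYK}. If $a+b+c=2^J$ with nonnegative integers $a,b,c$, then the inequality $y^{2^J}\le y_1^ay_2^by_3^c$ in nonnegative variables needs at most $J$ cones. For $J=0$ it is linear. If all exponents are even, halve them. Otherwise exactly two of $a,b,c$ are odd, say $a\le b$. Introduce $y_4\ge0$ with $y_4^2\le y_1y_2$, replace the monomial by $y_4^{2a}y_2^{b-a}y_3^c$, and halve the exponents. Taking $y_3=y$, we see that $|x|\le y_1^\delta y_2^{1-\delta}$ needs at most $\lceil\log_2d\rceil$ cones when $\delta\in[0,1]$ has denominator $d$.

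Now consider the inequality $\sum|x_i|^p\le t\,(t')^{p-1}$ with $t,t'\ge0$. It gives $E_p^n$ for $t'=1$ and $P_p^n$ for $t'=t$. With new variables $t_i,u_i\ge0$, it has the formulations
\[
\begin{array}{lll}
|x_i|\le t_i^{\gamma}(t')^{1-\gamma}, & \sum t_i\le t & (r\text{ odd}),\\[3pt]
|x_i|\le u_i^{2\gamma}(t')^{1-2\gamma}, & \sum u_i^2\le tt' & (r\text{ even},\ p\ge2),\\[3pt]
|x_i|\le t_i^{2\gamma-1}u_i^{2-2\gamma}, & \sum t_i\le t,\ \ \sum u_i^2\le tt'\quad & (r\text{ even},\ p<2).
\end{array}
\]
Each system implies the inequality, the last one by H\"older's inequality. Conversely, take $t_i=|x_i|^p/(t')^{p-1}$ and $u_i=\sqrt{t_it'}$, or $t_i=u_i=0$ if $t'=0$. For even $r$ the denominator of $2\gamma$ is $r/2$. So in each case at most $N_p(n)$ cones are used.
\end{proof}

\begin{exm}
The minimal numbers of cones for some exponents are
\[
\begin{array}{c|cccccccc}
p&1.1&1.2&4/3&3/2&2&2.01&3&4\\\hline
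\soc(E_p^n)&4n&2n+1&n+1&2n&1&8n&2n&n+1
\end{array}
\]
For odd $r$ the optimal formulation above uses only three-dimensional cones, so larger cones give no saving.
\end{exm}

\subsection{Semidefinite formulations and barriers}

A semidefinite constraint of order $k$ has about $k^2/2$ entries, and this is why $k\approx2\sqrt n$ suffices for the Euclidean ball. We show that no other exponent allows such a saving, even approximately. The proof uses Lindeberg's idea of comparing two product distributions with equal low moments.

We need the following facts from \cite[\S\S2.3--2.4]{NN}. Let $F$ be a $\nu$-self-concordant barrier for a compact convex set $S$ with nonempty interior, normalized to have minimum $F(u_0)=0$. Then $\nu\ge1$, and
\begin{equation}\label{grow}
F\big((1-\eta)u+\eta u_0\big)\le\nu\ln(1/\eta)\qquad(u\in S,\ 0<\eta<1).
\end{equation}
The Legendre transform of $F$ is finite everywhere, convex and $C^3$, and its gradient lies in $S$. Its restriction $g$ to any line satisfies $|g'''|\le2(g'')^{3/2}$.

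\begin{theorem}\label{barrier}
For every real $p>1$ with $p\neq2$, there are $c_p,\eta>0$ with the following property. If a compact convex set $S$ has a $\nu$-self-concordant barrier, and an affine map $\pi$ satisfies
\[
(1-\eta)B_p^n\subseteq\pi(S)\subseteq B_p^n,
\]
then $\nu\ge c_p\,n$.
\end{theorem}

\begin{proof}
Let $p'=p/(p-1)$ and $\kappa=\min(p,3/2)>1$. For a constant $\lambda>0$ to be chosen, put
\[
G(y)=\max_u\big\{\lambda n^{1/p}\,y^T\pi(u)-F(u)\big\},\qquad
H(y)=\Big(\frac1n\sum_i|y_i|^{p'}\Big)^{1/p'} .
\]
The support function of $\lambda n^{1/p}B_p^n$ is $\lambda nH$, so $G\le\lambda nH$. For a lower bound, choose $u\in S$ with $y^T\pi(u)\ge(1-\eta)\|y\|_{p'}$. At the point $(1-\eta)u+\eta u_0$, the function $y^T\pi$ is at least $(1-3\eta)\|y\|_{p'}$. Together with \eqref{grow}, this gives
\begin{equation}\label{approx}
0\le H(y)-\frac{G(y)}{\lambda n}\le6\eta+\frac{\nu\ln(1/\eta)}{\lambda n}\qquad\text{for }y\in[-2,2]^n .
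\end{equation}
Moreover $\nabla G\in\lambda n^{1/p}B_p^n$. By the power mean inequality,
\begin{equation}\label{grad}
\sum_i|\partial_iG|^\kappa\le n\lambda^\kappa .
\end{equation}

Let $g$ be the restriction of $G$ to a line on which only one coordinate varies. Put
\[
\Delta=g'(2)-g'(-2),\qquad \delta g=g(-2)-4g(-1)+6g(0)-4g(1)+g(2).
\]
We claim that
\begin{equation}\label{fourth}
|\delta g|\le8\min(\Delta,\Delta^{3/2})\le8\Delta^\kappa .
\end{equation}
The second differences of $g$ at $-1,0,1$ lie in $[0,\Delta]$, so $|\delta g|\le2\Delta$. This proves the claim unless $0<\Delta<1/16$. In that case $g''=\Delta/4$ at some point of $[-2,2]$. The function $(g'')^{-1/2}$ is $1$-Lipschitz, so it is at least $2\Delta^{-1/2}-4\ge\Delta^{-1/2}$ on $[-2,2]$. Hence $|g'''|\le2\Delta^{3/2}$ there. Since $\delta g$ is a difference of two third differences, $|\delta g|\le4\Delta^{3/2}$.

For $0\le\tau\le1/20$, let $\E_\tau$ denote expectation when $y_1,\dots,y_n$ are independent and take the values $-2,-1,0,1,2$ with probabilities
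\[
\tfrac15+\tau,\quad\tfrac15-4\tau,\quad\tfrac15+6\tau,\quad\tfrac15-4\tau,\quad\tfrac15+\tau .
\]
Then $\frac{d}{d\tau}\E_\tau G=\sum_i\E_\tau\,\delta g_i$, where $g_i$ is $G$ as a function of $y_i$ alone. We have $\Delta^\kappa\le2(|g'(2)|^\kappa+|g'(-2)|^\kappa)$, and each of the values $\pm2$ has probability at least $1/5$. So \eqref{fourth} and \eqref{grad} give
\[
\Big|\frac{d}{d\tau}\E_\tau G\Big|\le80\sum_i\E_\tau|\partial_iG|^\kappa\le80\,n\lambda^\kappa .
\]
Integrating and using \eqref{approx}, we obtain
\begin{equation}\label{final}
|\E_{1/20}H-\E_0H|\le4\lambda^{\kappa-1}+6\eta+\frac{\nu\ln(1/\eta)}{\lambda n}.
\end{equation}

On the other hand, $\frac d{d\tau}\E_\tau|y_1|^{p'}=2^{p'+1}-8$, which is nonzero because $p\neq2$. By the law of large numbers, the left side of \eqref{final} tends to a limit $L_p>0$ as $n\to\infty$. Choose $\lambda$ and $\eta$ with $4\lambda^{\kappa-1}+6\eta\le L_p/4$. For large $n$ we then get
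\[
\nu\ge\frac{L_p\,\lambda}{4\ln(1/\eta)}\,n .
\]
The remaining values of $n$ are covered by $\nu\ge1$, after decreasing the constant.
\end{proof}

\begin{corollary}\label{sdp}
Let $p=r/s>1$ be in lowest terms, $p\ne2$ and $n\ge2$. Then
\[
\max\{c_pn-1,\ \lceil\log_2r\rceil+1\}\le\sdp(B_p^n)\le\sdp(P_p^n)=O(n\log r).
\]
\end{corollary}

\begin{proof}
Take a strictly feasible formulation of $B_p^n$ of order $k$. The set $(1-\eta)B_p^n$ lies in the convex hull of finitely many points of $B_p^n$. So it stays in the projection when we add a constraint $\|u\|_2^2\le L$ with $L$ large. The resulting compact set has the barrier
\[
-\ln\det X(u)-\ln(L-\|u\|_2^2),
\]
with parameter $k+1$. Theorem~\ref{barrier} gives $k+1\ge c_pn$.

Next apply Proposition~\ref{med}(ii) to the pair $z,f$ used for the ball in the proof of Theorem~\ref{pcone}. By \eqref{size}, we get $k-1\ge\lceil\log_2r\rceil$.

The first of the three formulations in that proof is valid for every $r$. It consists of $n\lceil\log_2r\rceil$ blocks of order two and $O(n\log r)$ linear inequalities. This gives the upper bound.
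\end{proof}

\begin{remark}
Two gaps remain. Theorem~\ref{pcone} is exact for $E_p^n$, but it determines $\soc(P_p^n)$ only to within $\lceil\log_2r\rceil$. Corollary~\ref{sdp} gives the order of growth in $n$ and in $r$ separately, and we do not know whether $\sdp(B_p^n)$ has order $n\log r$ when both grow.
\end{remark}

\end{document}
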